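# Short Proofs for Three Endgames in Fog of War Chess

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fog of War chess, a player sees only the squares his pieces can move to. Gehnen and Stannat analyzed three endgames against a lone king, assuming that the stronger side moves first, knows the initial position, and is not bound by the draw rules. We give shorter, self-contained proofs of all three results under the same assumptions. King and queen always win, and so do king and two rooks. King and rook cannot guarantee a win if the lone king starts unattacked on one of the sixteen central squares.

## 1 Introduction

Fog of War chess, or Dark chess, is a variant of chess with hidden information. It is related to the older game Kriegspiel, whose endgames have been studied both by hand [1] and by computer [2]. Zhang and Sandholm [5] designed a strong program for Fog of War chess and remarked on the ending with two bare kings.

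The theory of its endgames begins with Gehnen and Stannat [3, 4]. Let Black have only a king, let White move first and know the initial position, and ignore the draw rules. Their results are:

1. With king and queen, White can guarantee a win from every position.
2. With king and rook, White cannot guarantee a win if the Black king starts unattacked in the square region from C3 to F6.
3. With king and two rooks, White can guarantee a win from every position.

We reprove these statements without using any of their lemmas. We know of no other proofs. Lemma numbers and comparisons below refer to the preprint [3].

For the queen, the proof in [3] takes ten lemmas. It escorts the White king to a corner and then treats strips of six, three, two and one lines separately. We keep its sideways sweep and its king-then-queen advance, including the idea of repeating the advance on a rotated board [3, Lemmas 8–10]. However, we cut off the Black king right where the White king stands. This removes the trip to the corner, and one induction finishes the game.

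The largest saving is for the single rook. The proof in [3] follows Black through the central region and several families of sets of possible squares, with deeply nested case distinctions. We keep the central region and need only one further invariant, a relaxation of the four-square clusters of [3, Lemma 15]. Two short lemmas then suffice.

For two rooks, we follow the already short plan of [3]: link the rooks, escort the king, and use the classical staircase. Our version also treats explicitly the positions in which a rook is attacked at the start.

After fixing the rules and notation, we take the three endgames in this order and close with open questions.

### 1.1 Rules

The pieces move as in classical chess, and passing is not allowed. The relevant differences are as follows [3, 5]:

- After every move of either side, a player observes the squares his pieces can move to.
- The game is won by capturing the opposing king. A king may move onto an attacked square, and must do so if there is no other move.

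As in [3], draw rules are ignored and castling plays no role. A *strategy* for White chooses each move from the initial position and his observations so far. It *guarantees a win* if it captures the Black king against every sequence of Black moves.

### 1.2 Notation

Files are named A–H or 1–8, and ranks 1–8. Two squares are *adjacent*, or *neighbors*, if they are a king's move apart. We freely rotate and reflect the board, and we write "Black" for the Black king.

A square is *covered* if a White piece stands on it, or could move to it if Black were removed from the board. All other squares are *free*. White sees Black exactly when Black is on a covered square. A White piece is *protected* if another White piece could recapture on its square.

## 2 Queen and King vs. King

We say that White has a *wall of depth h* if, up to symmetry,

- the queen is on rank 8 − h,
- her king is adjacent to her, on the rank below, and
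- White knows that Black is above the queen's rank.

In particular, h ≥ 1. White first builds a wall and then keeps reducing its depth.

### 2.1 Preparing Observations

Here and in Section 4, White captures Black whenever he can. Call a White move *safe* if afterwards the kings are not adjacent and every White piece adjacent to Black is protected.

After a safe move, Black either steps to a free square or is captured at once. We therefore always assume that he steps to a free square, and the lemmas in these two sections are to be read with the proviso "unless White wins earlier."

At White's turn, Black is then on a free square. Hence he obstructs no White move and is adjacent to neither the king nor the queen. He also cannot cross a fully covered rank, so his moves preserve a wall.

### 2.2 Stage 1: Building a wall

**Lemma 1.** *If White has king and queen, moves first, and knows the initial position, he can build a wall by safe moves.*

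*Proof.* Use coordinates with the White king at (0, 0). By symmetry, Black is at (X, Y) with 0 ≤ X ≤ Y and Y ≥ 2. It suffices to bring the queen safely to rank 1 while Black is above it, since she can then slide to (0, 1).

Let the queen be at (a, b) with b ≠ 1. The vertical move to (a, 1) works unless

1. her own king is in the way, that is, a = 0 and b < 0; or
2. the square (a, 1) is adjacent to Black but not to her king.

In the second case Y = 2, |a| ≥ 2 and |a − X| ≤ 1. Also a ≠ X, because Black is on a free square. Thus a = X + 1 ∈ {2, 3}.

Suppose that the vertical move fails.

- **Black is at (2, 2).** White exchanges the roles of ranks and files and moves the queen to (1, b). By the conditions above, both moves fail only if she is at (3, 3), where she would attack Black.
- **Black is at (1, 2).** Then a ∈ {0, 2}. White moves his king to (1, 0).
- **Black is at (0, 2), or Y ≥ 3.** Then a = 0 and b < 0. White moves the queen one square sideways.

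In the last two cases the move is safe and leaves the queen on a file next to her king's. Black is directly opposite the White king or above rank 2, so he cannot step to rank 1. The queen now moves vertically to rank 1, where her king protects her. ∎

### 2.3 Stage 2: Reducing the depth

The next lemma describes what White does when he sees Black straight ahead of the queen.

**Lemma 2.** *Let the queen be at (0, 0) and her king at (0, −1) or (1, −1), and let (1, 0) be on the board. Suppose Black is above the queen on her file and is to move.*

*Then White can safely play the king to (1, 0) and next the queen to (0, 1). Directly afterwards, Black is either above the queen's rank or seen at (−2, 1).*

*Proof.* Black's first move takes him to file ±1, on rank 2 or higher. So the king move is safe.

His second move takes him to one of the files −2, …, 2, on rank 1 or higher. Of these five squares on rank 1, the queen covers the middle three and the king covers (2, 1). Only (−2, 1) remains. Finally, the queen is protected at (0, 1). ∎

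```
 2 |  x  .  x  .  x
 1 |  .  x  x  x  x
 0 |  x  x  Q  K  x
   +---------------
     -2 -1  0  1  2
```
*Figure 1. The position after the king move in Lemma 2. Dots mark free squares.*

**Lemma 3.** *From a wall of depth h, White can reach a wall of smaller depth by safe moves.*

*Proof.* White places the queen directly above her king. He then shifts the pair sideways one file at a time, king first and queen second, to the A-file and from there to the H-file. These moves are safe and keep the wall.

He stops as soon as a queen move lands on Black's file, which he observes. This must happen. Black never steps onto the queen's file, and each of them moves by at most one file at a time. Otherwise, therefore, Black would stay on the same side of her throughout, which is impossible as she visits both edges.

Now Black is to move, and all three pieces are on one file x. By reflection, x ≤ 4. If h = 1, Black has no free neighbor and White wins. For h ≥ 2 we have x − 2 < h, except when h = 2 and x = 4.

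**Case 1: x − 2 < h.** Apply Lemma 2, using its coordinates. If Black ends up above the queen's rank, White has a wall of depth h − 1.

Otherwise Black is seen at (−2, 1) and is to move, with the queen at (0, 1) and her king at (1, 0). This is again the situation of Lemma 2, with "up" replaced by "left" and "right" by "down." So White plays the king to (0, 0) and the queen to (−1, 1). There are two outcomes:

- Black is to the left of the queen's file. This is a wall of depth x − 2, facing the A-file.
- Black is seen at (−1, 3). This is a wall of depth h − 1, facing the original direction.

**Case 2: h = 2 and x = 4.** The queen is on D6 and her king on D5, and Black must step to C8 or E8.

White plays the king to E6, which leaves Black only B7. He continues with the king to D7 and then to C7, and each of these moves leaves Black only A7 or A8. Finally, the queen moves to B6. All four moves are safe, and the result is a wall of depth 1. ∎

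The depth cannot decrease forever, so Lemmas 1 and 3 give the first result.

**Corollary 4.** *With king and queen against a lone king, and without draw rules, White can guarantee a win from every position, provided he moves first and knows that position.*

## 3 Rook and King vs. King

The *center* consists of the sixteen squares on files C–F and ranks 3–6. Let Black start on a free square of the center, with White to move. Throughout this section we suppose, for a contradiction, that White follows a fixed strategy that guarantees a win.

As is usual for Kriegspiel (see, e.g., [2]), we track sets of possible locations of Black. At a turn of White, a *cloud* is a nonempty set S of free squares with the following property: there are plays up to this turn, one ending with Black on each square of S, that all give White the same observations. The starting square alone is a cloud.

White makes the same move in all these plays, and it does not land on S. Since he cannot distinguish between free squares, new clouds arise by the following rule.

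> After White's move, choose either one square of S, or several squares of S that are still free. Any nonempty set of free squares, each adjacent to a chosen square, is a cloud at White's next turn.

A winning strategy must also satisfy two conditions after its move from a cloud S:

- **(K)** The White king is not adjacent to any square of S.
- **(R)** If the rook is adjacent to a square of S, it is protected.

If (K) fails, Black captures the king in one of the plays. If (R) fails, he captures the rook and can then survive forever. Indeed, after each later White move, either he can capture the White king, or the kings differ by at least two in one coordinate and he steps along the other coordinate.

We call a cloud *central* if it contains a square of the center. We call it *anchored* if, up to symmetry,

- it contains D1 and D2, and
- it also contains E2 in case the White king is on D4 and the rook is on neither the D- nor the E-file.

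We show that clouds of these two kinds never run out.

**Lemma 5.** *An anchored cloud is followed, one turn later, by a central or an anchored cloud.*

*Proof.* Consider the position after White's move. We may assume that C3, D3 and E3 are all covered, since otherwise Black enters the center from D2.

Suppose first that D1 and D2 are still free, and choose both. They are adjacent to each other, so we get a new cloud containing D1, D2 and, if it is free, E2. If the king is on D4, then the rook is not on rank 2, as it would cover D2. In that case E2 is free unless the rook is on the E-file. Hence the new cloud is anchored.

Otherwise, by (K), it is the rook that covers D1 or D2.

**Case 1: The rook is on the D-file.** It must be on D3. If not, the king would have to cover both C3 and E3, so by (K) he would stand on D4 and block the rook.

By (K) and (R), the king protects D3 from rank 4. Thus E1 and E2 are free neighbors of D2 and form a cloud. This cloud is anchored, by the reflection that exchanges the D- and E-files, because the rook is on one of these files.

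**Case 2: The rook is on rank 1 or 2, off the D-file.** Then the king covers D3, so by (K) he is on rank 4. The rook is unprotected, so by (R) it is not on the C- or E-file. Hence the king also covers C3 and E3, and he stands on D4.

Before White's move, the king was therefore above rank 2. The rook was then not on rank 1 or 2, because D1 and D2 were free. So the rook has just moved along its file, with the king already on D4. By the definition of an anchored cloud, E2 belongs to the old cloud.

Now (R) excludes the F-file for the rook as well. Thus F3 is free, and Black enters the center from E2. ∎

For the second lemma we use a simple fact.

- **(N)** A king at distance at least two from a square p is adjacent to at most one of the four orthogonal neighbors of p.

**Lemma 6.** *A central cloud is followed, at most two turns later, by a central or an anchored cloud.*

*Proof.* By symmetry, the cloud contains a square p ∈ {C3, D3, D4}. We may assume that after White's move all neighbors of p in the center are covered. We first show that, up to symmetry, one of the following holds:

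1. p ∈ {C3, D3}, the rook is on rank 3, and the king is on rank 5.
2. p = C3, the rook is on the D-file, and the rook is on D4 or the king is on rank 5.

Let p be D3 or D4. By (K) and (N), the rook covers at least two of the left, right and upper neighbors of p. If it covered the upper one and a side one, it would stand diagonally next to p. The king would then have to protect it and also cover the other side neighbor, contrary to (K). So the rook is on the rank of p, and the king covers the upper neighbor. By (N), the lower neighbor is free. Hence p = D3, and we are in Case 1.

Let p = C3. By (N) and reflection in the diagonal, we may assume that the rook covers D3. If it also covers C4, it stands on D4. Otherwise the king covers C4 from rank 5, and the rook is on rank 3 or on the D-file. This gives Case 1 or Case 2.

**Case 1.** The rook is unprotected, so by (R) it is on neither C3 nor D3. Hence {C2, D2} is a cloud. After White's next move we may assume that C3 and D3 are both covered.

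The rook is then still on rank 3 and off the C- and D-files. This is clear if the king moved. If the rook moved, it must cover both squares by itself, so it is on rank 3. There it is unprotected, and (R) applies again.

The king is on rank 4 or higher. Thus C2, D2 and D1 are free, and so is E2 unless the rook is on the E-file. Choosing C2 and D2 gives an anchored cloud.

**Case 2.** By (K) and (R), the king is on rank 5 or on the E-file, and the rook is on neither D2 nor D3. Hence {B3, C2} is a cloud, and C3 is free. After White's next move we may assume that C3, C4 and D3 are all covered, since each of them is adjacent to B3 or C2.

Suppose the rook moved. To cover C3, it went to D3 or to the C-file. In the latter event the king must cover D3, so he is not on rank 5, and the rook went from D4 to C4. Either way, the rook stands on one of D3 and C4. The king protects it by (R), and he must also cover the other of these two squares. This contradicts (N) for p = C3.

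So the king moved, and it is he who covers C3. By (K), he is on D4. The rook is not on D1 by (R), so it is on the D-file above the king. Hence D1 and D2 are free neighbors of C2, and they form an anchored cloud. ∎

By Lemmas 5 and 6, there are arbitrarily long plays in which Black is not captured. He has at most eight moves at each turn, so Kőnig's lemma (an infinite, finitely branching tree has an infinite path) yields an infinite play. This contradicts our assumption on White's strategy.

**Corollary 7.** *With king and rook against a lone king that starts unattacked on files C–F and ranks 3–6, White cannot guarantee a win when he moves first, even if he knows the initial position.*

## 4 Two Rooks and King vs. King

We return to the conventions of Section 2.1. Call the rooks *linked* if they share a rank or file that does not contain their king. Linked rooks protect each other, so they can slide safely along that line.

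**Lemma 8.** *If White has a king and two rooks, moves first, and knows the initial position, he can link the rooks by safe moves.*

*Proof.* Suppose first that the rooks share no line, and let them be at (a, b) and (c, d). The union of rank b and file c meets the union of rank d and file a only in the two rook squares. So the White king avoids one of these unions, say the first. Then the move from (a, b) to (c, b) links the rooks. This needs no knowledge of Black's position.

It remains to treat the case that all three White pieces share a line, say a rank. Suppose one rook is not adjacent to Black. White moves the other along its file, to a new rank at distance at least three from Black's initial rank. This is safe, and now the rooks share no line.

If both rooks are adjacent to Black, they are diagonal neighbors of his. The square between them is adjacent to Black and therefore empty. White moves one rook there, so that the rooks protect each other. Black must move. Afterwards he is not adjacent to the unmoved rook, because its orthogonal neighbors are covered and no two of its diagonal neighbors are adjacent. White continues as in the previous paragraph. ∎

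A *staircase on rank r* is the position with the rooks on (1, r) and (2, r) and the king on (1, r − 1).

**Lemma 9.** *With linked rooks, White can reach a staircase, up to symmetry, by safe moves.*

*Proof.* By symmetry, the rooks are on a rank r and their king is below it. A king move that stays below rank r is safe if all neighbors of its target square are already covered.

The king first walks left to the A-file. Before each step from a file x ≥ 3, White makes sure that a rook stands on file x − 2, where it covers the king's new neighbors. Next the rooks slide to the A- and B-files. They now cover the king's walk up the A-file to rank r − 1. ∎

**Lemma 10.** *From a staircase on rank r < 8, White reaches the staircase on rank r + 1 in three safe moves. If Black was above rank r, he is then above rank r + 1.*

*Proof.* White moves the A-rook, the B-rook and the king one square up, in this order. In the first and third moves, all neighbors of the target square are already covered. After the first move the king protects the B-rook, and from the second move on the rooks are linked. So all three moves are safe.

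After the first move, ranks r and r + 1 are both fully covered. If Black was above rank r, he must therefore step to a square above rank r + 1. That rank stays covered during the other two moves. ∎

It matters that the rooks start side by side. With the rooks on A2 and B1 and the A-rook moving first, as written in [3], a Black king on H3 slips down to H2 and H1.

**Corollary 11.** *With a king and two rooks against a lone king, and without draw rules, White can guarantee a win from every position, provided he moves first and knows that position.*

*Proof.* By Lemmas 8–10, White wins or reaches the staircase on rank 8. There he turns around with the five moves

> rook B8–B7, rook A8–B8, king A7–A8, rook B7–A7, rook B8–B7.

These are safe, because the king protects both rooks throughout and all neighbors of A8 are covered. After the first of them, ranks 7 and 8 are fully covered, and rank 7 stays covered. So Black ends up below rank 7.

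After reflecting the board, White has a staircase on rank 2 with Black above it. Repeating Lemma 10 would drive Black above rank 8, so he is captured on the way. ∎

## 5 Final Comments and Open Questions

Each of the three results rests on one device: a wall of decreasing depth for the queen, two recurring kinds of clouds for the single rook, and the staircase for two rooks.

We have not tried to minimize the number of moves. In particular, we do not answer the question from [3] of whether the queen can always win within fifty moves, nor do we treat the endgames with bishops and knights proposed there.

Corollary 7 concerns guaranteed wins only. It does not say with what probability a randomizing White can win. It would also be interesting to determine exactly which starting positions outside the center allow Black to survive against the rook.
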